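\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}[1]{\|#1\|_{\mathrm b}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Optimal Stability of Low-Rank Compression of Concatenated Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ matrices are concatenated and compressed with one shared basis, noise in any of them can affect the reconstruction of all the others. How fast must this effect grow with $k$? For methods that use the leading singular subspace, it grows at least like $\sqrt k$. We determine the answer over all compression methods. For every fixed rank, the smallest possible amplification of blockwise perturbations is of exact order $(\log k)^{1/3}$. No spectral gap is assumed, and the bounds do not depend on the block size. Hence the largest number of blocks that can be merged at noise level $\eps$ and tolerance $\tau$ is $\exp(\Theta((\tau/\eps)^3))$. We also show that the dependence on the rank $r$ is $\sqrt r$ up to logarithmic factors, and we find the exact optimal constant when perturbations are measured in the Frobenius norm of the whole matrix.
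\end{abstract}

\section{Introduction}

A collection $A_1,\dots,A_k\in\R^{m\times n}$ is often stored through a low-rank approximation of its concatenation
\[
M=[\,A_1,\,A_2,\,\dots,\,A_k\,]\in\R^{m\times kn}.
\]
A longer concatenation spreads the cost of the shared basis over more blocks, but it also lets more perturbations act on that basis. Shamrai~\cite{Sh25} asked how many blocks can be merged safely. He bounded the displacement of the singular values and obtained an admissible length quadratic in the ratio of tolerance to noise. The sequel~\cite{Sh26} bounds the total reconstruction error, and approximation with a worst-case criterion over the blocks is studied in~\cite{FRBP}.

We study the stability of the reconstructed blocks themselves. The truncated singular value decomposition (SVD) is discontinuous, and its classical perturbation theory needs a spectral gap~\cite{Wedin}. We therefore allow the compression method to be arbitrary.

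\paragraph{Problem statement.}
Let $1\le r\le\ell$. An \emph{$(r,\ell)$-rule} is a map $F$ from $\R^{m\times kn}$ to itself such that
\[
\rank F(M)\le\ell\ \text{ for all }M,\qquad F(M)=M\ \text{ whenever }\rank M\le r.
\]
Every deterministic rank-$\ell$ method whose error is at most a multiple of the best rank-$r$ error is a rule. Conversely, a rule that is $L$-Lipschitz in some norm has error at most $L+1$ times the best rank-$r$ error in that norm.

Write $F(M)_j$ for the $j$th block of $F(M)$. Let $L_k(r,\ell)$ be the infimum of those $L$ for which, for all $m$ and $n$, some $(r,\ell)$-rule satisfies
\begin{equation}\label{eq:def}
\max_j\|F(M+E)_j-F(M)_j\|_F\le L\max_j\|E_j\|_F
\end{equation}
for all $M$ and $E=[E_1,\dots,E_k]$. \emph{How does $L_k(r,\ell)$ depend on the number of blocks? In particular, is it bounded?}

Lipschitz stability of nonlinear approximation methods is the subject of~\cite{CDPW}, where the output need not have low rank. Sharp Lipschitz bounds for a fixed function of the singular values are proved in~\cite{ACP}, and the total movement of a near-optimal subspace along a stream is bounded in~\cite{WZ}. Our question is also a Lipschitz retraction problem in the tradition of \cite{Lin,JL,BL}. We know of no earlier polylogarithmic upper bound on $L_k(r,\ell)$, and of no lower bound that grows with $k$, even for $r=\ell=1$.

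\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\bn{M}=\max_j\|A_j\|_F$ for the \emph{block norm}. Put $p=\ell-r+1$. We assume $k\ge2$, and also $m>r$, since otherwise the identity is a rule. The letters $c,C$ denote positive absolute constants, and $C_r$ depends only on $r$. Their values may change between occurrences. A dot denotes the derivative along a line segment of matrices $M$.

\vspace{0.4cm}
The results, all proved in Section~\ref{sec:main}, are the following.
\begin{itemize}
\item \textbf{Sharp dependence on the number of blocks.} For $k\ge2r$,
\[
\frac{c}{\sqrt{\ell-r+1}}\,(\log k)^{1/3}\;\le\;L_k(r,\ell)\;\le\;C_r(\log k)^{1/3}.
\]
The same holds when the blocks are measured in the spectral norm.
\item \textbf{Dependence on the rank.} A rule based on convex optimization attains $C\sqrt{r\log k}$. Once $k\ge\ell\sqrt r$, no rule does better than $c\sqrt{r/\log(2\ell)}$.
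\item \textbf{Global perturbations.} In the Frobenius norm of $M$, the optimal Lipschitz constant is exactly $\sqrt{(\ell+1)/(\ell-r+1)}$. We also determine it, up to an absolute factor, in every unitarily invariant norm.
\item \textbf{Maximum concatenation length.} For fixed ranks, noise level $\eps$ and tolerance $\tau$, one can merge $\exp(\Theta((\tau/\eps)^3))$ blocks, and no more.
\end{itemize}

\section{Preliminaries}

The lower bound uses a partition of the sphere due to Feige and Schechtman.

\begin{theorem}[\cite{FS}]\label{t:FS}
For $d\ge2$ and $0<\eta<1$, the unit sphere of $\R^d$ can be partitioned into at most $(C/\eta)^d$ sets of equal measure and diameter at most $\eta$.
\end{theorem}

We first record why the SVD cannot give a good bound in \eqref{eq:def}, however its singular values are modified.

\begin{proposition}\label{p:svd}
Let $m>\ell$, and let $F$ be a rule whose output columns always lie in the span of the $\ell$ leading left singular vectors of the input. Then \eqref{eq:def} requires $L^2\ge\lfloor(k-1)/\ell\rfloor$.
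\end{proposition}

\begin{proof}
Assume $q=\lfloor(k-1)/\ell\rfloor\ge1$. Take orthonormal vectors $e_0,\dots,e_\ell$ and $s>q^{-1/2}$. Let the first columns of the blocks be $e_0$, followed by $q$ copies of each of $se_1,\dots,se_\ell$, and let all other columns vanish. The columns of $F(M)$ are orthogonal to $e_0$. Deleting everything except $e_0$ is a perturbation of block norm $s$ and produces a fixed point of $F$. Hence $Ls\ge1$.
\end{proof}

The next three propositions are elementary or standard.

\begin{proposition}\label{p:oplip}
Let $h\colon\R\to\R$ be smooth and compactly supported. Then $\|h(X)-h(Y)\|\le C_h\|X-Y\|$ for symmetric $X,Y$ and every unitarily invariant norm. If $h$ is odd, the same holds for rectangular matrices, with $h$ applied to the singular values.
\end{proposition}

\begin{proof}
Combine Fourier inversion with $\|e^{i\xi X}-e^{i\xi Y}\|\le|\xi|\,\|X-Y\|$. For the second claim, apply the first to $\bigl(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\bigr)$ in the Ky Fan norms of even order, and use Ky Fan dominance~\cite{Bhatia}.
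\end{proof}

\begin{proposition}\label{p:ridge}
Let $\Sigma=I+BB^T$, and let $P$ be an orthogonal projector of rank $r$ with $\|(I-P)B\|_F^2\le\theta$. Then:
\begin{itemize}
\item[(a)] $\|\Sigma^{-1/2}B\|_F^2\le r+\theta$;
\item[(b)] $x^T\Sigma^{-1}x\ge|x|^2/(1+\theta)$ for $x\in\ker P$;
\item[(c)] $\|\Sigma^{-1/2}(HB^T+BH^T)\Sigma^{-1/2}\|_F\le2\|H\|_F$ for every $H$ of the size of $B$.
\end{itemize}
\end{proposition}

\begin{proof}
The left side of (a) is $\tr(I-\Sigma^{-1})$. Use $I-\Sigma^{-1}\preceq I$ on the range of $P$ and $I-\Sigma^{-1}\preceq BB^T$ on its kernel. Part (b) follows from $|x|^4\le(x^T\Sigma x)(x^T\Sigma^{-1}x)$. Part (c) holds because $\Sigma^{-1/2}$ and $\Sigma^{-1/2}B$ are contractions.
\end{proof}

\begin{proposition}\label{p:div}
\begin{itemize}
\item[(a)] If $v$ is a $C^1$ vector field on a closed ball of radius $s$ in $\R^d$, the mean of $\dv v$ over the ball has absolute value at most $(d/s)\sup|v|$.
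\item[(b)] If $z_j\in\R^d$ and $|\sum_j\pm z_j|\le\Lambda$ for all signs, then $\sum_j|z_j|\le2\Lambda\sqrt d$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is the divergence theorem. For (b), a standard Gaussian vector $g$ gives $\sqrt{2/\pi}\sum_j|z_j|=\E\sum_j|\langle g,z_j\rangle|\le\Lambda\,\E|g|$.
\end{proof}

\section{The Stability Estimates}\label{sec:est}

Lemma~\ref{l:glue} reduces the construction of a rule to a single scale. Lemmas~\ref{l:entropy}--\ref{l:cube} give two constructions at that scale, and Lemma~\ref{l:lower} is the matching obstruction.

Let
\[
\delta(M)=\min_{\rank N\le r}\bn{M-N}=\min_P\bn{(I-P)M},
\]
where $P$ runs over the orthogonal projectors of rank $r$. A minimizing $P$ is called \emph{optimal}. The function $\delta$ is homogeneous and $1$-Lipschitz.

\begin{definition}[Damping map]
Let $\alpha,\beta,\gamma\ge1$. An \emph{$(\alpha,\beta,\gamma)$-damping map} is a locally Lipschitz map $R$ from $\{M:\delta(M)<1/\gamma\}$ to symmetric $m\times m$ matrices with $0\preceq R\preceq I$, such that:
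\begin{itemize}
\item[(i)] $x^TRx\ge|x|^2/2$ whenever $P$ is optimal and $x\in\ker P$;
\item[(ii)] $\bn{RM}\le\alpha$;
\item[(iii)] $\|\dot R\|_2\le\beta\bn{\dot M}$ and $\bn{\dot RM}\le\alpha\beta\bn{\dot M}$ almost everywhere on each segment in the domain.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:glue}
An $(\alpha,\beta,\gamma)$-damping map yields an $(r,r)$-rule that is $C\alpha(\beta+\gamma)$-Lipschitz in the block norm.
\end{lemma}

\begin{proof}
Fix a smooth compactly supported $h$ with $h(x)=1/x$ on $[1/2,1]$. If $\delta=\delta(M)=0$, put $F(M)=M$. Otherwise let $\chi_i=(1-|\log_2\delta-i|)_+$ and $t_i=2^{i+2}\gamma$ for $i\in\mathbb Z$, and put
\[
\bar R=\sum_i\chi_iR(M/t_i),\qquad F(M)=M-h(\bar R)\bar RM.
\]
The $\chi_i$ sum to one, at most two are nonzero, and $2\gamma\delta\le t_i\le8\gamma\delta$ on the support of $\chi_i$. By (i), at most $r$ eigenvalues of $\bar R$ lie outside $[1/2,1]$, so $\rank F(M)\le r$. By (ii),
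\begin{equation}\label{eq:err}
\bn{\bar RM}\le8\alpha\gamma\delta,\qquad \bn{M-F(M)}\le C\alpha\gamma\delta.
\end{equation}

Consider a segment on which $\delta>0$, and let $\eps=\bn{\dot M}$. Since $\sum_i|\dot\chi_i|\le3\eps/\delta$, conditions (ii) and (iii) give, almost everywhere,
\[
\|\dot{\bar R}\|_2\le(3+\beta/\gamma)\,\eps/\delta,\qquad
\bn{\dot{\bar R}M}\le(24\alpha\gamma+\alpha\beta)\,\eps.
\]
The product rule, Proposition~\ref{p:oplip} and \eqref{eq:err} now show that $\bn{\dot F}\le C\alpha(\beta+\gamma)\eps$.

If instead a segment contains a point $N$ with $\delta(N)=0$, then \eqref{eq:err} gives $\bn{F(M)-N}\le(1+C\alpha\gamma)\bn{M-N}$ for each endpoint $M$. Adding the two inequalities finishes the proof.
\end{proof}

The first construction reweights the blocks by a regularized $D$-optimal design~\cite{KW}. Regularizing such weights to make them stable is an idea of Lee and Sidford~\cite{LS}.

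\begin{lemma}\label{l:entropy}
There is a damping map with $\alpha=\sqrt{3r}$, $\beta=2+\sqrt{3\log k}$ and $\gamma=1$.
\end{lemma}

\begin{proof}
For a probability vector $w$, let $M_w=[\sqrt{w_1}A_1,\dots,\sqrt{w_k}A_k]$ and $\Sigma=I+M_wM_w^T$. With $\eta=r/\log k$, choose $w$ to maximize
\[
\log\det\Sigma-\eta\sum_jw_j\log w_j,
\]
and put $R=\Sigma^{-1}$. The maximizer is interior and the Hessian is negative definite, so $w$ depends smoothly on $M$. Proposition~\ref{p:ridge} applies with $\theta=1$ and gives (i).

Let $B_j=\Sigma^{-1/2}A_j$. The optimality condition is
\begin{equation}\label{eq:kkt}
\|B_j\|_F^2=\eta\log w_j+\nu,\qquad j=1,\dots,k,
\end{equation}
for some number $\nu$. Averaging with weights $w_j$ gives $\nu\le r+1+\eta\log k\le3r$. Thus $\|B_j\|_F^2\le3r$, which implies (ii).

Let $\eps=\bn{\dot M}$ and write $Z=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=X+Y$, where $X=\sum_j\dot w_jB_jB_j^T$. By Proposition~\ref{p:ridge}(c), $\|Y\|_F\le2\eps$. Differentiating \eqref{eq:kkt} gives
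\[
f_j-\langle Z,B_jB_j^T\rangle=\eta\,\dot w_j/w_j+\dot\nu,
\qquad f_j=2\langle B_j,\Sigma^{-1/2}\dot A_j\rangle,
\]
and $f_j^2\le12r\eps^2$. Multiply by $\dot w_j$ and sum. As $\sum_j\dot w_j=0$,
\[
\langle Z,Z-Y\rangle=\sum_j\Bigl(\dot w_jf_j-\eta\frac{\dot w_j^2}{w_j}\Bigr)\le\frac1{4\eta}\sum_jw_jf_j^2\le3\eps^2\log k.
\]
Hence $\|Z\|_F\le\beta\eps$. Since $\dot R=-\Sigma^{-1/2}Z\Sigma^{-1/2}$, condition (iii) follows.
\end{proof}

To improve the exponent we need a more stable way of averaging. The next lemma interpolates between an exponentially weighted mean and the Steiner point, the classical Lipschitz selection from convex sets~\cite{PY,BL}. Its parameters balance three costs. Changing scale costs $\gamma$ in Lemma~\ref{l:glue}. With a Gaussian field of strength $T$, moving the points costs about $T/\gamma$, and changing their weights costs about $(\log k)/T$. The product of the three is $\log k$.

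Let $\mathcal H$ be a real Hilbert space, and let $g$ be the centered Gaussian process on $\mathcal H$ with $\E g(u)g(v)=\langle u,v\rangle$. Let $b\ge2$, and let $J$ range over a set of at most $e^{b^3}$ labels. Given unit vectors $u_J\in\mathcal H$ and weights $\omega_J\in[0,1]$ with $\max_J\omega_J=1$, define
\begin{equation}\label{eq:mean}
Z=\sum_J\omega_J^{b^3}e^{b^2g(u_J)},\qquad
\mu_J=\frac{\omega_J^{b^3}e^{b^2g(u_J)}}Z,\qquad
\phi=\sum_J(\E\mu_J)\,u_J.
\end{equation}
Call $J$ \emph{active} if $\omega_J>0$. As functions of the $\omega_J$ and $g(u_J)$, both $\log Z$ and $\mu_J$ are $C^1$ with derivatives of at most exponential growth. Thus $\E\mu_J$ is locally Lipschitz in $(\omega,u)$, and we may differentiate under the expectations below.

\begin{lemma}\label{l:mean}
Let $\omega_J$ and $u_J$ be Lipschitz functions of a real parameter. Suppose that, at a point of differentiability, all active $u_J$ are within $1/b$ of a subspace of dimension at most $b^2$. Then at that point
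\[
\|\dot\phi\|\le Cb\,\eps,\qquad \eps=\max_J\bigl(|\dot\omega_J|+\|\dot u_J\|\bigr).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $z$. Gaussian integration by parts gives $\langle\phi,z\rangle=b^{-2}\E[g(z)\log Z]$. Therefore, with sums over active labels,
\begin{equation}\label{eq:two}
\langle\dot\phi,z\rangle=b\,\E\Bigl[g(z)\sum_J\mu_J\frac{\dot\omega_J}{\omega_J}\Bigr]+\E\Bigl[g(z)\sum_J\mu_J\,g(\dot u_J)\Bigr].
\end{equation}

Let $G$ be the maximum of $|g(u_J)|$ over active $J$. Splitting $u_J$ along the given subspace and its complement gives $\E G\le b+b^{-1}\sqrt{2\log(2e^{b^3})}\le3b$. Gaussian concentration then yields $\E e^{4G/b}\le e^{12+8/b^2}$. Since $Z\ge e^{-b^2G}$, Jensen's inequality gives
\[
\sum_J\frac{\mu_J}{\omega_J}\le\Bigl(\sum_J\mu_J\omega_J^{-b^3}\Bigr)^{1/b^3}\le e^{1+2G/b}.
\]
By Cauchy--Schwarz, the first term of \eqref{eq:two} is at most $Cb\eps$.

Let $V$ be spanned by $z$ and the given subspace, and write $\dot u_J=v_J+v_J'$ with $v_J\in V$ and $v_J'\perp V$. On $V$, the process $g$ is a standard Gaussian vector $g_V$, and $|g(v_J)|\le|g_V|\eps$. So the $v_J$ contribute at most $\sqrt{b^2+1}\,\eps$ to the second term of \eqref{eq:two}. As $v_J'\perp z$, another integration by parts gives
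\[
\E[g(z)\mu_Jg(v_J')]=b^2\,\E\Bigl[g(z)\mu_J\Bigl\langle u_J-\sum_K\mu_Ku_K,\,v_J'\Bigr\rangle\Bigr].
\]
The inner product has absolute value at most $2\eps/b$. Summing over $J$ gives at most $2b\eps$.
\end{proof}

We apply this to tuples of blocks of nearly maximal volume, as in~\cite{GT}. Each tuple is represented by the square root of a Gaussian density. Distances between these functions are invariant under linear changes of variables, which keeps the condition number of $M$ out of the estimates.

\begin{lemma}\label{l:cube}
There is a damping map with $\alpha\le C_r$ and $\beta,\gamma\le C_r(\log k)^{1/3}$.
\end{lemma}

\begin{proof}
Let $b=K_r(\log k)^{1/3}$, with $K_r$ so large that $b\ge2$ and $k^r\le e^{b^3}$. One more requirement on $K_r$ appears below. Put $\gamma=2\sqrt r\,b$, assume $\delta=\delta(M)<1/\gamma$, and let $P$ be optimal. Note that $(r+1)\delta^2\le1/2$.

For positive definite $\Sigma$, let
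\[
\psi_\Sigma(y)=(2\pi)^{-m/4}(\det\Sigma)^{1/4}e^{-y^T\Sigma y/4},
\]
a unit vector of $\mathcal H=L^2(\R^m)$. For $J=(j_1,\dots,j_r)\in\{1,\dots,k\}^r$, put
\[
A_J=[A_{j_1},\dots,A_{j_r}],\quad \Sigma_J=I+A_JA_J^T,\quad D_J=\det\Sigma_J,\quad D_*=\max_JD_J.
\]
Define $\phi$ by \eqref{eq:mean} with $u_J=\psi_{\Sigma_J}$ and $\omega_J=(2D_J/D_*-1)_+$, and set
\[
R=\frac1{\|\phi\|^2}\int_{\R^m}yy^T\phi(y)^2\,dy.
\]

\paragraph{Active tuples control every block.}
Let $J$ be active, fix $j$, and let $\Sigma=\Sigma_J+A_jA_j^T$. By Proposition~\ref{p:ridge}(a), the $r+1$ numbers $\|\Sigma^{-1/2}A_i\|_F^2$, for $i=j_1,\dots,j_r,j$, sum to at most $r+1/2$. Removing the block with the smallest of them multiplies $\det\Sigma$ by at least $1-\|\Sigma^{-1/2}A_i\|_F^2\ge1/(2r+2)$. Hence $\det\Sigma\le(2r+2)D_*$, and
\begin{equation}\label{eq:lev}
\|\Sigma_J^{-1/2}A_j\|_F^2\le\det\Sigma/D_J\le4r+4.
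\end{equation}
Write $\Sigma_{JK}=(\Sigma_J+\Sigma_K)/2$. Both $\Sigma_K$ and $\Sigma_{JK}$ are dominated by $\Sigma_J+A_KA_K^T$, so \eqref{eq:lev} gives
\begin{equation}\label{eq:comp}
\Sigma_K\preceq(2r+1)^2\Sigma_J,\qquad \det\Sigma_{JK}\le e^{4r(r+1)}D_J.
\end{equation}

\paragraph{Conditions (i) and (ii).}
The product $u_Ju_K$ is the density of $N(0,\Sigma_{JK}^{-1})$ multiplied by
\[
\langle u_J,u_K\rangle=(D_JD_K)^{1/4}(\det\Sigma_{JK})^{-1/2}.
\]
For active $J,K$ this factor is at least $e^{-2r(r+1)}$, by \eqref{eq:comp}. Thus $\|\phi\|\ge1/C_r$, and $R$ is a convex combination of the matrices $\Sigma_{JK}^{-1}$ with $J,K$ active. The coefficients are locally Lipschitz in $M$. Proposition~\ref{p:ridge}(b) gives (i). Since $\Sigma_{JK}\succeq I$ and $\Sigma_{JK}\succeq\Sigma_J/2$, inequality \eqref{eq:lev} gives $\bn{RM}\le\sqrt{8r+8}$.

\paragraph{The active vectors are nearly low-dimensional.}
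We have $\dot\psi_\Sigma=\frac14(\tr\Sigma^{-1}\dot\Sigma-y^T\dot\Sigma y)\psi_\Sigma$, so
\[
\|\dot\psi_\Sigma\|^2=\tfrac18\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2.
\]
By Proposition~\ref{p:ridge}(c), the map $B\mapsto\psi_{I+BB^T}$ is $1$-Lipschitz from the Frobenius norm to $\mathcal H$. Replacing $A_J$ by $PA_J$ therefore moves $u_J$ by at most $\sqrt r\,\delta\le1/(2b)$. The resulting function is $\psi_{S_J}\otimes\psi_I$, where $S_J$ is the compression of $\Sigma_J$ to the range of $P$.

Fix an active $J_0$. A linear change of variables in the range of $P$, which acts isometrically on $L^2$ after normalization, makes $S_{J_0}$ the identity. By \eqref{eq:comp}, all active $S_J$ then belong to the compact convex set
\[
\mathcal K=\{S:(2r+1)^{-2}I_r\preceq S\preceq(2r+1)^2I_r\}
\]
of dimension $q=r(r+1)/2$. The map $S\mapsto\psi_S\in L^2(\R^r)$ is smooth near $\mathcal K$ and depends only on $r$. Cover $\mathcal K$ by $C_r\eta^{-q}$ balls of radius $\eta$ centered in $\mathcal K$. On each of them, the Taylor polynomial of degree $q-1$ has error at most $C_r\eta^q$. Choose $\eta$ so that this bound equals $1/(2b)$. All the Taylor coefficients together span a space of dimension at most $C_rb$, which is at most $b^2$ if $K_r$ is large. This verifies the hypothesis of Lemma~\ref{l:mean}.

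\paragraph{Condition (iii).}
Let $\eps=\bn{\dot M}$. Then $\|\dot u_J\|\le\sqrt r\,\eps$. The derivative of $\log D_J$ is $2\langle\Sigma_J^{-1}A_J,\dot A_J\rangle$, which is at most $2\sqrt{r(r+1)}\,\eps$ in absolute value by Proposition~\ref{p:ridge}(a). Hence $|\dot\omega_J|\le12r\eps$ almost everywhere. Lemma~\ref{l:mean} shows that the unit vector $\hat\phi=\phi/\|\phi\|$ has derivative of norm at most $C_rb\eps$.

For $x,a\in\R^m$, the Gaussian fourth moment gives
\[
\bigl\|\langle x,y\rangle\langle a,y\rangle u_J\bigr\|\le\sqrt3\,|\Sigma_J^{-1/2}x|\,|\Sigma_J^{-1/2}a|.
\]
Now $x^T\dot Ra$ is twice the inner product of $\langle x,y\rangle\langle a,y\rangle\hat\phi$ with the derivative of $\hat\phi$. Using \eqref{eq:comp}, we obtain
\[
|\dot Ra|\le C_rb\eps\,|\Sigma_{J_0}^{-1/2}a|.
\]
Thus $\|\dot R\|_2\le C_rb\eps$. Summing squares over the columns $a$ of $A_j$ and using \eqref{eq:lev} gives $\bn{\dot RM}\le C_rb\eps$.
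\end{proof}

We turn to the obstruction. It concerns a simpler task: given vectors on a common ray, return the longest. The idea is that a small translation of a sphere can be imitated by moving its points radially and changing their multiplicities. Radial motion has a derivative of rank one. Multiplicities can be changed by slightly rescaling the vectors, provided that the number of vectors grows exponentially as their length decreases. The averaging of derivatives in the last step follows Lindenstrauss~\cite{Lin} and Johnson and Lindenstrauss~\cite{JL}.

\begin{lemma}\label{l:lower}
There is an absolute constant $C_0$ with the following property. Let $d\ge2$ and $k\ge\exp(C_0d^{3/2})$. Suppose that $\Phi\colon(\R^{d+1})^k\to\R^{d+1}$ is $\Lambda$-Lipschitz for the norm $\max_j|a_j|$, and that
\begin{equation}\label{eq:longest}
\Phi(t_1v,\dots,t_kv)=(\max_jt_j)\,v\qquad\text{for all }v\text{ and all }t_j\ge0.
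\end{equation}
Then $\Lambda\ge c\sqrt d$.
\end{lemma}

\begin{proof}
Averaging over permutations of the arguments preserves the hypotheses, so assume that $\Phi$ is symmetric. Put $\kappa=d^{-1/2}$ and $\nu=d^{3/2}=d/\kappa$. Let $\mathbb S$ be the unit sphere of $\R^d$ with its uniform probability measure. Choose a smooth $\lambda\colon(0,\infty)\to[0,1]$ with
\[
\lambda(s)=1\ \ (s\le e^{-2\nu}),\qquad \lambda(s)=0\ \ (s\ge e^{-\nu}),\qquad |s\lambda'(s)|\le2/\nu.
\]

\paragraph{Two descriptions of a translated sphere.}
For $|h|\le\kappa/2$ and $\theta\in\mathbb S$, set
\[
q_h(\theta)=\sqrt{\kappa^2-|h|^2+\langle h,\theta\rangle^2},\qquad
\rho_h=\langle h,\theta\rangle+q_h,\qquad
w_h=\Bigl(\frac{\rho_h}\kappa\Bigr)^{d-1}\frac\kappa{q_h}.
\]
The points $\rho_h(\theta)\theta$ form the sphere of radius $\kappa$ about $h$. The map $\theta\mapsto\theta'=(\rho_h(\theta)\theta-h)/\kappa$ is a diffeomorphism of $\mathbb S$. Its Jacobian is $w_h$, because $\langle\theta,\theta'\rangle=q_h/\kappa$. From $\sqrt3\kappa/2\le q_h\le\kappa$ and $\kappa/2\le\rho_h\le3\kappa/2$ we get
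\begin{equation}\label{eq:grad}
e^{-\nu}\le w_h\le e^\nu,\qquad |\nabla_h\rho_h|\le2,\qquad |\nabla_h\log w_h|\le4\nu.
\end{equation}
As functions of $\theta$, $\rho_h$ is $\kappa$-Lipschitz and $\log w_h$ is $2d$-Lipschitz.

For $x\in\R^d$ with $|x|\le2$, define
\[
a_{x,h}(\theta,s)=\lambda\bigl(s/w_h(\theta)\bigr)\,\bigl(1,\ x+\rho_h(\theta)\theta\bigr)\in\R^{d+1}.
\]
For $|x|\le1$ we have $a_{x,h}(\theta,s)=a_{x+h,0}(\theta',s/w_h(\theta))$. This change of variables preserves the product measure on $\mathbb S\times(0,\infty)$, and both functions vanish when their second argument exceeds $1$. Hence \emph{$a_{x,h}$ and $a_{x+h,0}$ have the same distribution on $\mathbb S\times(0,1]$.}

\paragraph{Discretization.}
Each $a_{x,h}$ is $C$-Lipschitz in $\theta$ and $Ce^{3\nu}$-Lipschitz in $s$. Partition $\mathbb S$ by Theorem~\ref{t:FS} with $\eta=1/d$, and partition $(0,1]$ into $\lceil de^{3\nu}\rceil$ equal intervals. The product cells have equal measure, and $a_{x,h}$ oscillates by at most $C/d$ on each. For a suitable $C_0$ there are at most $\exp(C_0d^{3/2})$ cells. Setting the surplus arguments of $\Phi$ to zero, we may assume that there are exactly $k$. Fix a point $(\theta_j,s_j)$ in each cell and let
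\[
M(x,h)=\bigl(a_{x,h}(\theta_j,s_j)\bigr)_{j=1}^k.
\]
For $|x|\le1$, the empirical distributions of $M(x,h)$ and $M(x+h,0)$ can both be coupled to the same distribution with displacement at most $C/d$. Composing the couplings gives a doubly stochastic matrix supported on pairs of columns at distance at most $2C/d$. By Birkhoff's theorem, its support contains a permutation. Symmetry of $\Phi$ gives
\[
|\Phi(M(x,h))-\Phi(M(x+h,0))|\le C\Lambda/d.
\]

Convolve $\Phi$ with a smooth probability density supported in the ball of radius $1/d$, and let $\Psi$ consist of the last $d$ coordinates of the result. It is smooth and $\Lambda$-Lipschitz. Put $f(y)=\Psi(M(y,0))$. Then
\begin{equation}\label{eq:close}
|\Psi(M(x,h))-f(x+h)|\le C\Lambda/d,\qquad |f(y)-y|\le2\Lambda\kappa.
\end{equation}
The second inequality follows from \eqref{eq:longest}, since $M(y,0)$ is within $\kappa$ of $(\lambda(s_j)(1,y))_j$ and $\max_j\lambda(s_j)=1$.

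\paragraph{Comparing divergences.}
The derivative in $h$ of the $j$th column of $M(x,h)$ is $\xi_j\zeta_j^T+\tilde\xi_j\tilde\zeta_j^T$, where, with all functions evaluated at $\theta_j$,
\begin{align*}
\xi_j&=(1,x+\rho_h\theta_j),&\zeta_j&=\nabla_h\lambda(s_j/w_h),\\
\tilde\xi_j&=\lambda(s_j/w_h)(0,\theta_j),&\tilde\zeta_j&=\nabla_h\rho_h.
\end{align*}
By \eqref{eq:grad} and the choice of $\lambda$, all four vectors have length at most $8$. Let $T_j$ be the derivative of $\Psi$ in its $j$th argument. The Lipschitz property gives $|\sum_j\pm T_j\xi_j|\le8\Lambda$ for all signs, and likewise for $\tilde\xi_j$. By Proposition~\ref{p:div}(b),
\[
\dv_h\Psi(M(x,h))=\sum_j\langle T_j\xi_j,\zeta_j\rangle+\sum_j\langle T_j\tilde\xi_j,\tilde\zeta_j\rangle\le C\Lambda\sqrt d.
\]

Let $\mathcal D$ be the mean of $(\dv f)(x+h)$ over $|x|\le1$ and $|h|\le\kappa/2$. Averaging first in $h$, Proposition~\ref{p:div}(a) and the first part of \eqref{eq:close} give
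\[
\mathcal D\le C\Lambda\sqrt d+\frac{2d}\kappa\cdot\frac{C\Lambda}d\le C\Lambda\sqrt d.
\]
Averaging first in $x$, the same proposition and the second part of \eqref{eq:close} give $\mathcal D\ge d-2d\Lambda\kappa=d-2\Lambda\sqrt d$. Hence $\Lambda\ge c\sqrt d$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Optimal Dependence on the Number of Blocks]\label{t:main}
For $1\le r\le\ell$ and $k\ge2r$,
\[
\frac{c}{\sqrt{\ell-r+1}}\,(\log k)^{1/3}\le L_k(r,\ell)\le C_r(\log k)^{1/3}.
\]
The upper bound is attained with output rank at most $r$. The lower bound holds already for blocks with one column.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{l:glue} and~\ref{l:cube}.

For the lower bound, let $k'=k-r+1\ge\sqrt k$, and let $d$ be the largest integer with $\exp(C_0d^{3/2})\le k'$. Every rule has Lipschitz constant at least $1$, so we may assume $d\ge2$. Let $F$ be an $L$-Lipschitz $(r,\ell)$-rule for $n=1$ and $m=d+r$.

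\paragraph{Reduction to rank one.}
For $M\in\R^{(d+1)\times k'}$ and $T>0$, write
\[
F\begin{pmatrix}TI_{r-1}&0\\0&M\end{pmatrix}=\begin{pmatrix}TI_{r-1}+X_{11}&X_{12}\\X_{21}&F_T(M)\end{pmatrix}.
\]
The maps $F_T$ are $L$-Lipschitz and fix all matrices of rank at most one. By the Arzel\`a--Ascoli theorem, they converge along a sequence $T\to\infty$ to a map $F_\infty$ with the same properties. Since $F$ fixes $\diag(TI_{r-1},0)$, the blocks $X_{ij}$ stay bounded for fixed $M$. The Schur complement of the upper left block is therefore $F_T(M)+O(1/T)$, and its rank is at most $p=\ell-r+1$. So $F_\infty$ is a $(1,p)$-rule.

\paragraph{Extracting a vector.}
With $g$ a standard Gaussian vector, put
\[
\Phi(M)=2\,\E\Bigl[g\max_j\langle g,F_\infty(M)_j\rangle_+\Bigr].
\]
This is twice the Steiner point of the convex hull of $0$ and the output columns. It satisfies \eqref{eq:longest}, because $\E[g\langle g,v\rangle_+]=v/2$.

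The columns of $F_\infty(M)$ and $F_\infty(M')$ span a space $V$ of dimension at most $2p$. The two maxima thus differ by at most $|g_V|\,L\bn{M-M'}$, where $g_V$ is the projection of $g$ onto $V$. Testing against a unit vector and using Cauchy--Schwarz shows that $\Phi$ is $2\sqrt{2p}\,L$-Lipschitz. Lemma~\ref{l:lower} gives $\sqrt p\,L\ge c\sqrt d\ge c(\log k)^{1/3}$.
\end{proof}

The constant $C_r$ produced by Lemma~\ref{l:cube} grows rapidly with $r$. The next result is uniform in $r$.

\begin{theorem}[Dependence on the Rank]\label{t:rank}
We have $L_k(r,\ell)\le C\sqrt{r\log k}$. If $k\ge\ell\sqrt r$, then also
\[
L_k(r,\ell)\ge c\sqrt{r/\log(2\ell)}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{l:glue} and~\ref{l:entropy}.

For the lower bound, set surplus blocks to zero, so that $k=\lceil\ell\sqrt r\rceil$. Take $n=1$ and $m=k$, and let $F$ be an $L$-Lipschitz rule. Normalized random sign vectors provide unit vectors $v_1,\dots,v_k\in\R^r$ with
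\[
|\langle v_i,v_j\rangle|\le\zeta=C\sqrt{\log(2\ell)/r}\qquad(i\ne j).
\]
Let $V$ have rows $v_j^T$, and let $T_{ij}$ be the derivative of the $i$th output column in the $j$th input column. It exists almost everywhere.

Perturbing the input columns by $\pm x$ shows that $\|\sum_j\pm T_{ij}\|_2\le L$ for all signs. Moreover, $F$ takes values in a set of dimension at most $2\ell k$, so the area formula gives $\rank DF\le2\ell k$ almost everywhere. The eigenvalues of $DF$ have modulus at most $L$. Consequently,
\[
\sum_j|\tr T_{ij}|\le kL,\qquad \sum_i\tr T_{ii}\le2\ell kL.
\]
Both inequalities are convex in $DF$, so they hold everywhere for a mollification $F_\eta$ of $F$. The vector field $X\mapsto F_\eta(XV^T)V$ on $\R^{k\times r}$ then has divergence
\[
\sum_{i,j}\langle v_i,v_j\rangle\tr T_{ij}\le2\ell kL+\zeta k^2L.
\]
As $\eta\to0$, this field converges uniformly to $X\mapsto XV^TV$, whose divergence is $k^2$. Proposition~\ref{p:div}(a) gives $1\le L(2\ell/k+\zeta)\le L(2/\sqrt r+\zeta)$.
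\end{proof}

The upper bound in Theorem~\ref{t:rank} does not require computing $\delta(M)$. One can use instead
\[
\delta_*(M)^2=\max_w\sum_{i>r}\sigma_i(M_w)^2,
\]
the maximum of a concave function over probability vectors. The function $\delta_*$ is homogeneous and $1$-Lipschitz, and it vanishes exactly when $\rank M\le r$. The proofs of (ii) and (iii) in Lemma~\ref{l:entropy} are unchanged, with $P$ the leading singular projector of $M_w$.

Condition (i) served only to bound the output rank. Let $\bar w$ be the $\chi_i$-average of the weight vectors at the two scales. Operator convexity of the inverse gives $\bar R\succeq(I+\delta_*^{-2}M_{\bar w}M_{\bar w}^T)^{-1}$, which has at most $r$ eigenvalues below $1/2$. The resulting rule thus needs three concave maximizations over the simplex, followed by a matrix function.

Theorem~\ref{t:rank} shows that spare rank does little against blockwise noise. Against global perturbations it is much more effective.

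\begin{theorem}[Unitarily Invariant Norms]\label{t:ui}
Let $\min(m,kn)>\ell$.
\begin{itemize}
\item In the Frobenius norm, the least Lipschitz constant of an $(r,\ell)$-rule is exactly
\[
\sqrt{\frac{\ell+1}{\ell-r+1}}.
\]
\item For a unitarily invariant norm, let $\varphi(q)$ be the norm of a partial isometry of rank $q$. The least Lipschitz constant lies between $\frac13\varphi(\ell+1)/\varphi(p)$ and $C\varphi(\ell+1)/\varphi(p)$.
\end{itemize}
\end{theorem}

The lower bound is topological, in the spirit of~\cite{DHM}. The upper bound shrinks by trailing singular values, as Frequent Directions does~\cite{GLPW}, and its reduction to diagonal matrices follows~\cite{ACP}.

\begin{proof}
Let $F$ be an $L$-Lipschitz rule. Restricting inputs and outputs to a corner, assume that the matrices are square of order $\ell+1$. There are $M\ne0$ and $\lambda\ge0$ with $F(M)=-\lambda M$. Otherwise the linear homotopy from $F$ to the identity has no zero on the unit sphere. The image of $F$ would then contain a neighborhood of $0$ by degree theory, although it consists of singular matrices.

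Let $M_r$ be a rank-$r$ truncated SVD of this $M$, and let $N=(\|M\|_F^2/\|M_r\|_F^2)M_r$. Then $\langle N,M\rangle=\|M\|_F^2$, so $\|F(N)-F(M)\|_F=\|N+\lambda M\|_F\ge\|N\|_F$, while
\[
\|N-M\|_F^2=\Bigl(1-\frac{\|M_r\|_F^2}{\|M\|_F^2}\Bigr)\|N\|_F^2\le\frac p{\ell+1}\|N\|_F^2.
\]
This proves the Frobenius lower bound. For a general norm, $\sigma=\sigma_{r+1}(M)$ is positive and
\[
\sigma\varphi(r)\le\|M\|\le\|M-F(M)\|\le(L+1)\sigma\varphi(p).
\]
Hence $\varphi(\ell+1)\le\varphi(r)+\varphi(p)\le3L\varphi(p)$.

\paragraph{The Frobenius rule.}
Put $t(M)=\frac1p\sum_{i=r+1}^{\ell+1}\sigma_i(M)$, and replace each $\sigma_i$ by $(\sigma_i-t)_+$. This is an $(r,\ell)$-rule. On diagonal matrices it is a continuous piecewise linear map $f$ commuting with signed permutations. Up to such permutations, the nonzero part of its Jacobian consists of rows of $I_{\ell+1}-\mathbf1w^T$, where $w$ is the uniform probability vector on the last $p$ coordinates. A nontrivial projector and its complement have equal norms, so $f$ is $L$-Lipschitz with $L=|\mathbf1|\,|w|=\sqrt{(\ell+1)/p}$.

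For thin SVDs $M=\sum\sigma_iu_iv_i^T$ and $M'=\sum\sigma_j'u_j'v_j'^T$, let $Z_{ij}=\langle u_i,u_j'\rangle\langle v_i,v_j'\rangle$. The quantity $L^2\|M-M'\|_F^2-\|F(M)-F(M')\|_F^2$ is affine in $Z$. The absolute row and column sums of $Z$ are at most $1$, so $Z$ is a convex combination of signed permutation matrices. At such a matrix $\Pi$, the quantity equals $L^2|\sigma-\Pi\sigma'|^2-|f(\sigma)-f(\Pi\sigma')|^2\ge0$.

\paragraph{The general rule.}
Fix a smooth odd compactly supported $h$ with $h(x)=x$ on $[-1,1]$. Let $G_t(M)=M-th(M/t)$ and $G_0(M)=M$. Then $F(M)=G_{t(M)}(M)$ is an $(r,\ell)$-rule, and each $G_t$ is $C$-Lipschitz by Proposition~\ref{p:oplip}.

Suppose $t=t(M)\le t'=t(M')$. Since $h(x)-xh'(x)$ is bounded and vanishes on $[-1,1]$, the matrix $G_{t'}(M)-G_t(M)$ has rank at most $\ell$ and spectral norm at most $C(t'-t)$. Mirsky's inequality $\|\diag(\sigma-\sigma')\|\le\|M-M'\|$ \cite{Bhatia}, averaged over permutations of the $p$ relevant entries, gives $(t'-t)\varphi(p)\le\|M-M'\|$. So $F$ is $C(1+\varphi(\ell)/\varphi(p))$-Lipschitz.
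\end{proof}

We can now pass to the way blocks are measured in~\cite{Sh25}.

\begin{corollary}[Spectral Norm of the Blocks]\label{c:spec}
Theorem~\ref{t:main} remains true with $\|\cdot\|_2$ in place of $\|\cdot\|_F$ on both sides of \eqref{eq:def}.
\end{corollary}

\begin{proof}
For single columns the two norms agree, which gives the lower bound. For the upper bound, first apply to each block an $(r,r)$-rule that is $C$-Lipschitz in the spectral norm. Theorem~\ref{t:ui} provides one, and the identity serves if $\min(m,n)\le r$. Differences of its outputs have rank at most $2r$, so it is $C\sqrt{2r}$-Lipschitz from the spectral to the Frobenius norm. This step does not change $M$ if $\rank M\le r$. Then apply the rule of Theorem~\ref{t:main}.
\end{proof}

\begin{definition}[Stability budget]
A rule meets the \emph{$(\eps,\tau)$-stability budget} if, for all $M$ and $E$,
\[
\max_j\|E_j\|_2\le\eps\quad\Longrightarrow\quad\max_j\|F(M+E)_j-F(M)_j\|_2\le\tau.
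\]
Let $k_{\max}$ be the largest $k$ such that, for all $m$ and $n$, some $(r,\ell)$-rule meets this budget. The rule need not be continuous.
\end{definition}

\begin{corollary}[Maximum Concatenation Length]
Fix $1\le r\le\ell$. There are $c_1,c_2,c_3>0$, depending only on $r$ and $\ell$, such that for $\tau/\eps\ge c_3$,
\[
\exp\bigl(c_1(\tau/\eps)^3\bigr)\le k_{\max}\le\exp\bigl(c_2(\tau/\eps)^3\bigr).
\]
\end{corollary}

\begin{proof}
A $(\tau/\eps)$-Lipschitz rule meets the budget, so Corollary~\ref{c:spec} gives the first inequality. Conversely, let $F$ meet the budget and put $F_s(M)=F(sM)/s$. Subdividing a segment gives
\[
\max_j\|F_s(M+E)_j-F_s(M)_j\|_2\le\frac\tau\eps\max_j\|E_j\|_2+\frac\tau s.
\]
A diagonal argument yields a pointwise limit along a sequence $s\to\infty$. The limit is a $(\tau/\eps)$-Lipschitz rule, and Corollary~\ref{c:spec} gives the second inequality.
\end{proof}

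By comparison, rescaling the example in Proposition~\ref{p:svd} shows that a rule using the leading singular subspace can meet the budget only if $k\le\ell(1+(\tau/\eps)^2)$.

\section{Conclusion}

We determined how blockwise perturbations accumulate under the most stable joint compression.
\begin{itemize}
\item For fixed ranks, the optimal amplification is of order $(\log k)^{1/3}$. The $\sqrt k$ growth of SVD-based methods can be avoided, but some growth with $k$ is unavoidable.
\item Entropy-regularized weights give a rule with amplification $O(\sqrt{r\log k})$, which is optimal up to logarithmic factors when $k\ge\ell\sqrt r$.
\item In the Frobenius norm of the whole matrix, the trade-off between rank and stability is given by an exact formula.
\end{itemize}
Two questions remain open: the exact order of $L_k(r,r)$ when $r$ and $k$ grow together, and the order of $L_k(r,\ell)$ when the output rank $\ell$ grows with $k$.

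\end{document}
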